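\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\newtheorem{proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Lemma]{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the validity of the bootstrap test for relevant deviations from white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastian (2024) proposed a bootstrap test of the hypothesis that all local autocovariances of a non-stationary time series are bounded by a threshold $\Delta$. We give a short, self-contained proof that this test is consistent and has asymptotic level $\alpha$. The proof rests on the observation that only finitely many lags can be extremal. It uses one decoupling inequality, summation by parts and one Gaussian interpolation. It covers the full range of tuning parameters and needs weaker moment and mixing conditions. We also show that two restrictions, which the original proof uses but its statement omits, cannot be dropped.
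\end{abstract}

\section{Introduction}

Checking for serial correlation is a routine step in time series analysis. It is usually done with a sum of squared sample autocorrelations (Box and Pierce, 1970) or with their maximum (Xiao and Wu, 2014). For non-stationary data the autocovariance at lag $h$ becomes a function $\gamma(h,t)$ of rescaled time. As this function will seldom vanish exactly, Bastian (2024) asks only whether it is small and considers, for a fixed $\Delta>0$,
\begin{equation}\label{hyp}
H_0(\Delta): d_\infty:=\sup_{h\ge1,\ t\in[0,1]}|\gamma(h,t)|\le\Delta
\quad\text{vs}\quad H_1(\Delta): d_\infty>\Delta .
\end{equation}
His test combines local linear estimation with a block multiplier bootstrap on an estimated set of extremal points. Such sets were used for other supremum-type hypotheses by Dette, Kokot and Aue (2020), B\"ucher, Dette and Heinrichs (2021) and Bastian and Dette (2024).

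The main result of Bastian (2024), Theorem 2.4, states that the test is consistent and has asymptotic level $\alpha$. Its proof, the only one we know of, uses chaining with high moments, an expansion adapted from Bastian and Dette (2024), and a general bootstrap theorem for high dimensional mixing vectors. That theorem in turn needs truncation, big and small blocks, a high dimensional central limit theorem for independent vectors, a Gaussian comparison theorem and an exponential inequality for mixing sums.

\medskip
\noindent\textbf{Our Contributions:}
We replace these ingredients by three observations.
\begin{enumerate}
\item Mixing forces $\gamma(h,\cdot)\to0$ as $h\to\infty$, while $\Delta$ is fixed. A distributional approximation is therefore needed for finitely many lags only. For the others consistency suffices, and it follows from a variance bound that is uniform in the lag.
\item Kernel weights vary slowly, so summation by parts turns variance bounds into bounds that are uniform in $t$. This handles both the estimator and the bootstrap covariance.
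\item Given the data, the bootstrap process is exactly Gaussian. One interpolation compares it directly with the original process.
\end{enumerate}
The individual tools are not new, and we prove the versions we need. The decoupling inequality is that of Yoshihara (1976). The interpolation combines the neighbourhood argument of Stein (1972) with the Slepian--Stein method and the smooth maximum as in R\"ollin (2013) and Chernozhukov, Chetverikov and Kato (2013); see Zhang and Cheng (2014) for time series. The anti-concentration argument is in essence that of Nazarov (2003); see also Chernozhukov, Chetverikov and Kato (2015, 2017). Working above a positive level to allow for degenerate coordinates is taken from Bastian and Dette (2024) and Bastian (2024). Vijaykumar (2026) gives a sharper anti-concentration bound in that setting.

The proof of the theorem occupies Sections \ref{sec:tools}--\ref{sec:main} and \ref{sec:gauss}. It does not depend on the counterexamples in Section \ref{sec:ex}.

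\medskip
\noindent\textbf{Additional Notations}
Constants in $\lesssim$, $\simeq$ and $O(\cdot)$ do not depend on $n$, on lags or on time points, and $n$ is always large. ``With high probability'' means with probability tending to one. We write $\|\cdot\|_s$ for the $L^s$ norm, $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix, and $\varphi,\Phi$ for the standard normal density and distribution function.

\section{Univariate Time Series}

We recall the setting of Bastian (2024), writing $b$ for the bandwidth called $h_n$ there, and $N=nb$. Let $X_1,\dots,X_n$ be a row of a centered triangular array. We suppose that
\begin{equation}\label{loc}
\E[X_jX_{j+h}]=\gamma(h,j/n)+O(d_n/n),\qquad 1\le h\le d_n,\quad 1\le j\le n-h,
\end{equation}
for a fixed function $\gamma$ and a number of lags $d_n\to\infty$. The local linear estimator $\tilde\gamma^{b}(h,t)$ is the component $c_0$ of the minimizer of
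\[
\sum_{j=1}^{n-h}(X_jX_{j+h}-c_0-c_1x_j)^2K(x_j),\qquad x_j=\frac{j-nt}{N}.
\]
Its bias corrected version is $\hat\gamma=2\tilde\gamma^{b/\sqrt2}-\tilde\gamma^{b}$. We put $K^*(x)=2\sqrt2K(\sqrt2x)-K(x)$ and $k_j(t)=K^*(x_j)$.

Let $\hat d_{\infty,n}$ and $d_{\infty,n}$ be the maxima of $|\hat\gamma(h,t)|$ and $|\gamma(h,t)|$ over $1\le h\le d_n$ and $t\in[b,1-b]\cap[0,1-h/n]$. Below we have $d_n=o(N)$, so this interval is simply $[b,1-b]$. The test statistic is
\[
\hat T_{n,\Delta}=\sqrt N(\hat d_{\infty,n}-\Delta).
\]

\subsection{Assumptions}

Let $\beta(k)$ be the supremum, over $n$ and $j$, of the total variation distance between the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ and the product of their laws. These are the usual $\beta$-mixing coefficients (Bradley, 2005).
\begin{itemize}
\item[\textbf{(M)}] $\sup_{n,j}\E|X_j|^{2J+\delta}<\infty$ for some $J\ge8$ and $\delta>0$.
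\item[\textbf{(D)}] $\sum_{k\ge1}(k+1)^{J-1}\beta(k)^{\delta/(2J+\delta)}<\infty$.
\item[\textbf{(K1)}] The kernel $K:\R\to[0,\infty)$ is symmetric, twice differentiable and zero outside $[-1,1]$, with $\int K=1$ and $K(0)>0$. Moreover $b\simeq n^{-\gamma_1}$ with $1/7<\gamma_1\le1/5$.
\item[\textbf{(K2)}] The functions $\gamma(h,\cdot)$ and $\partial_t^2\gamma(h,\cdot)$ are bounded and Lipschitz continuous, uniformly in $h$.
\end{itemize}

\subsection{The bootstrap and its validity}

Let $\G$ be the set of pairs $u=(h,t)$ with $1\le h\le d_n$ and $t\in\{1/n,\dots,1\}\cap[b,1-b]$. The extremal set of radius $\rho$ and its estimate are
\[
\cE_\rho=\{u\in\G:|\gamma(u)|\ge d_{\infty,n}-\rho\},\qquad
\hat\cE_\rho=\{u\in\G:|\hat\gamma(u)|\ge \hat d_{\infty,n}-\rho\}.
\]
The residuals are $\hat\epsilon_{jh}=X_jX_{j+h}-\hat\gamma(h,j/n)$. Residuals and products with $j>n-h$ are set to zero, and $\sign 0=1$. Take a block length $l=l_n$ and iid standard normal variables $\nu_j$, independent of the data. For $u=(h,t)$ define
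\[
\hat B_{jh}=\frac1{\sqrt l}\sum_{i=j}^{j+l-1}\hat\epsilon_{ih},\qquad
Z^*_u=\frac1{\sqrt N}\sum_{j=1}^{n-(l\vee h)+1}\nu_jk_j(t)\hat B_{jh},
\]
and let $T_n^*=\max_{u\in\hat\cE_{\rho_n}}\sign(\hat\gamma(u))Z_u^*$. We write $\p^*$ for probability given the data and $\hat q^*_{1-\alpha}$ for the $(1-\alpha)$-quantile of $T_n^*$ under $\p^*$. The test rejects if $\hat T_{n,\Delta}\ge\hat q^*_{1-\alpha}$. The last assumption refers to a sequence of radii $\rho_n'$.
\begin{itemize}
\item[\textbf{(V)}] Whenever $q\to\infty$ and $q=o(\sqrt n)$, and uniformly over collections of $m=\lfloor n/q\rfloor$ disjoint intervals $I_1,\dots,I_m\subset\{1,\dots,n\}$ of length $q$,
\[
\max_{u\in\cE_{\rho_n'}}V(u)\gtrsim1,\quad\text{where}\quad
V(h,t)=\frac1{mbq}\sum_{j=1}^m\Var\Big(\sum_{i\in I_j}k_i(t)X_iX_{i+h}\Big).
\]
\end{itemize}

\begin{theorem}[Bastian, 2024, Theorem 2.4]\label{main}
Suppose that (M), (D), (K1) and (K2) hold and that, for some $\gamma_0>0$,
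\[
0<\rho_n^{-1}=o\big(N^{1/2}d_n^{-1/J}b^{(J+1)/J^2}\big),\qquad
n^{0.325}\lesssim l\lesssim n^{1/3},\qquad d_n\lesssim n^{-\gamma_0}\sqrt{n/b}.
\]
\begin{itemize}
\item[(i)] Let $0<\alpha<1/2$ and let (V) hold with radius $\theta\rho_n$ for some $\theta\in(0,1)$. Under $H_0(\Delta)$,
\[
\limsup_{n\to\infty}\p(\hat T_{n,\Delta}\ge\hat q^*_{1-\alpha})\le\alpha .
\]
\item[(ii)] Let $0<\alpha<1$. Under $H_1(\Delta)$,
\[
\lim_{n\to\infty}\p(\hat T_{n,\Delta}>\hat q^*_{1-\alpha})=1 .
\]
\end{itemize}
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item[1)] The original statement does not restrict $\alpha$, and (V) is printed there with radius $\rho_n$. The original proof uses (V) with radius $\rho_n/2$ and compares distributions only above a positive level, which calls for $\alpha<1/2$ (see display (4.3) there). Proposition \ref{counter} shows that (i) is false for $\alpha\ge1/2$ and for $\theta=1$. If (V) is read as a condition on every admissible sequence of radii, it contains our condition.
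\item[2)] We have corrected two misprints: the normalization of $T_n^*$, printed as $N^{-1}$, and the sign of $\rho$ in the negative extremal sets. We have also made explicit that the least squares weights $K$ are nonnegative. This serves only to bound the denominator in \eqref{weights} away from zero, and signed kernels with that property are covered as well.
\item[3)] We use (M), (D) and the conditions on $\rho_n$ and $l$ only through their consequences
\begin{equation}\label{weak}
\|X_j\|_{16}\lesssim1,\quad \beta(k)\lesssim k^{-8},\quad
\frac{\sqrt N\rho_n}{\log n}\to\infty,\quad n^{c}\lesssim l\lesssim n^{1/2}
\end{equation}
for some $c>0$. (The second follows from $k^8\beta(k)\lesssim\sum_{j\le k}j^7\beta(j)$.) The theorem therefore holds under these weaker conditions.
\end{itemize}
\end{remark}

\section{Two Counterexamples}\label{sec:ex}

Concatenate independent words, each drawn uniformly from $\pm(\sqrt3,\sqrt3,0)$ and $\pm(2,2,0,0)$, and let $(U_j)$ be the stationary version of the resulting sequence. It is a function of a finite, irreducible, aperiodic Markov chain and hence mixes geometrically. The sum of $U_jU_{j+1}$ over a word equals the length of the word, so the partial sums of $U_jU_{j+1}-1$ are bounded.

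Let $e_j$ be iid symmetric signs, independent of $(U_j)$. Let $g:[0,1]\to[0,1]$ be smooth, equal to $1$ near $1/4$ and equal to $0$ near $1/2$. Put
\[
X_j=(1+d_n/n)^{1/2}g(j/n)\cdot\begin{cases}U_j,&j\le n/2,\\ e_j+e_{j+1},&j>n/2,\end{cases}
\]
and take $b=n^{-1/6}$, $l\simeq n^{1/3}$ and $d_n\simeq n^{7/12-1/100}$. Then $\gamma(1,\cdot)=g^2$ and $\gamma(h,\cdot)=0$ for $h\ge2$, so $H_0(\Delta)$ holds with $\Delta=1$. Assumptions (M) and (D) hold for every $J$, and both choices of $\rho_n$ below are admissible for $J=24$.

\begin{proposition}\label{counter}\leavevmode
\begin{itemize}
\item[(a)] Suppose that on $[1/2,1]$ the function $g^2$ equals $1$ only at $3/4$, where its second derivative is negative. Let $t_1=\lfloor3n/4\rfloor/n$ and $\rho_n=n^{-3/8}$. Then (V) holds with radius $\theta\rho_n$ for all $\theta>0$, but for $\alpha\ge1/2$ the rejection probability tends to one.
\item[(b)] Suppose that $g<1$ on $[1/2,1)$ and $g(t)^2=t$ near $1$. Let $t_1=\lfloor n(1-b)\rfloor/n$ and $\rho_n=1-t_1$. Then (V) holds with radius $\rho_n$, but for every $\alpha\in(0,1)$ the rejection probability is at least $1/2-o(1)$.
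\end{itemize}
\end{proposition}

\section{Proofs}

Let $\xi_{jh}=X_jX_{j+h}-\E[X_jX_{j+h}]$ for $j\le n-h$ and $\xi_{jh}=0$ otherwise. For $u=(h,t)$ and $v$ in $\G$ put
\[
S_u=\frac1{\sqrt N}\sum_{j=1}^nk_j(t)\xi_{jh},\qquad
\Sigma_{uv}=\E[S_uS_v],\qquad \hat\Sigma_{uv}=\E^*[Z_u^*Z_v^*].
\]
Let $\G_H$ be the part of $\G$ with lag at most $H$, and let $M=1+\max_jX_j^2$. By \eqref{weak} and (K1) we have $\|\xi_{jh}\|_8\lesssim1$, $M=O_\p(n^{1/8})$ and $N\gtrsim n^{4/5}$. Also $d_n/n\lesssim n^{-\gamma_0}N^{-1/2}$.

\subsection{Decoupling and summation by parts}\label{sec:tools}

\begin{Lemma}\label{dec}
Let $P,Q\subset\{1,\dots,n\}$ be at distance at least $r>0$, where $P$ is a union of at most three intervals. Write $X_P=(X_i)_{i\in P}$ and let $X'$ be an independent copy of the sample. If $\phi(X_P,X_Q)$ and $\phi(X'_P,X_Q)$ have $L^s$ norm at most $A$, where $s>1$, then their expectations differ by $O(Ar^{-8(1-1/s)})$.
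\end{Lemma}
\begin{proof}
List $P\cup Q$ in increasing order and cut the list whenever it passes from one set to the other. This gives at most seven pieces, separated by gaps of at least $r$. Applying the definition of $\beta$ at each gap, we see that the laws of $X_{P\cup Q}$, $X_P$ and $X_Q$ are each within $O(r^{-8})$, in total variation, of the product of the laws of their pieces. Hence the laws $\mu$ of $(X_P,X_Q)$ and $\mu'$ of $(X'_P,X_Q)$ are within $O(r^{-8})$ of each other. Now apply H\"older's inequality to $\int|\phi|\,d|\mu-\mu'|$, using $|\mu-\mu'|\le\mu+\mu'$.
\end{proof}

With $s=2$ the lemma gives, uniformly in the lags,
\begin{equation}\label{cov}
|\gamma(h,t)|\lesssim h^{-4},\qquad |\E[\xi_{ih}\xi_{i'h'}]|\lesssim(1+|i-i'|)^{-4}.
\end{equation}
For the first bound, decouple $X_j$ from $X_{j+h}$ and let $n\to\infty$, $j/n\to t$ in \eqref{loc}. For the second, let $r=i'-i>0$. If $h\le r/2$, take $P=\{i,i+h\}$. If $h>r/2$, write the expectation as $\E[X_i\cdot X_{i+h}\xi_{i'h'}]$ and take $P=\{i\}$. In both cases $P$ is at distance at least $r/2$ from the remaining indices, and the decoupled expectation is zero. In particular $\Sigma_{uu}\lesssim1$.

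Call $a_1,\dots,a_n$ a \emph{window} if it vanishes outside an interval of length $2N$ and satisfies $|a_j|\le C/N$ and $|a_{j+1}-a_j|\le C/N^2$. Here $C$ is a large fixed constant.

\begin{Lemma}\label{abel}
If $\E(\sum_{j\in I}\eta_j)^2\le\sigma^2|I|$ for all intervals $I\subset\{1,\dots,n\}$, then
\[
\E\sup_{\text{windows }a}\Big|\sum_{j=1}^na_j\eta_j\Big|^2\lesssim\frac{\sigma^2n}{N^2}.
\]
\end{Lemma}
\begin{proof}
Cut $\{1,\dots,n\}$ into $O(n/N)$ intervals $I$ of length $\lceil N\rceil$, the last one possibly shorter. Summation by parts gives
\[
\Big|\sum_{j\in I}a_j\eta_j\Big|\le
\frac CN\Big|\sum_{j\in I}\eta_j\Big|+\frac C{N^2}\sum_{k\in I}\Big|\sum_{j\in I,\,j\le k}\eta_j\Big|=:Y_I,
\]
and $\|Y_I\|_2\lesssim\sigma/\sqrt N$. A window meets at most three of the intervals, so the supremum is at most $3\sum_IY_I^2$.
\end{proof}

\subsection{The estimator}

\begin{Lemma}\label{est}
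Let $R_h=\sup_{0\le t\le1-h/n}|\hat\gamma(h,t)-\gamma(h,t)|$ for $h\le d_n$.
\begin{itemize}
\item[(a)] $\|R_h\|_2\lesssim n^{-2/7}$ and $\max_{h\le d_n}R_h=o_\p(1)$.
\item[(b)] $|\hat\epsilon_{jh}|\lesssim M$ and $\hat d_{\infty,n}=\max_{u\in\G}|\hat\gamma(u)|+O(M/N)$.
\item[(c)] There is $c>0$ such that, for every fixed $H$,
\[
\max_{u\in\G_H}\big|\sqrt N(\hat\gamma(u)-\gamma(u))-S_u\big|=O_\p(n^{-c}).
\]
\end{itemize}
\end{Lemma}
\begin{proof}
The weight of $X_jX_{j+h}$ in $\tilde\gamma^b(h,t)$ is
\begin{equation}\label{weights}
\frac{K(x_j)}N\cdot\frac{\mu_2-\mu_1x_j}{\mu_0\mu_2-\mu_1^2},\qquad
\mu_k=\frac1N\sum_{i=1}^{n-h}x_i^kK(x_i).
\end{equation}
For $\tilde\gamma^{b/\sqrt2}$, replace $K$ by $\sqrt2K(\sqrt2\,\cdot)$. As $K$ is Lipschitz, $\mu_k$ equals $\int_{x_0}^{x_{n-h}}x^kK(x)\,dx$ up to $O(1/N)$. For $0\le t\le1-h/n$ the range of integration contains $[0,1]$ or $[-1,0]$, so $\mu_0\mu_2-\mu_1^2\gtrsim1$. Thus $\hat\gamma(h,t)=\sum_{j\le n-h}w_jX_jX_{j+h}$, where $w$ is a window and each $w_j$ changes by $O(N^{-2})$ when $t$ changes by at most $1/n$. This proves (b).

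Summed over $j\le n-h$, the weights satisfy $\sum w_j=1$ and $\sum w_jx_j=0$. By \eqref{loc} and Taylor's formula,
\begin{equation}\label{bias}
\E\hat\gamma(h,t)-\gamma(h,t)=\tfrac12b^2\,\partial_t^2\gamma(h,t)\sum_{j\le n-h}w_jx_j^2+O(b^3+d_n/n).
\end{equation}
This is $O(n^{-2/7})$. By \eqref{cov} and Lemma \ref{abel}, the random part satisfies $\E\sup_t|\sum_jw_j\xi_{jh}|^2\lesssim n/N^2\lesssim n^{-3/5}$. The sum of these bounds over all lags is
\[
d_nn/N^2\lesssim n^{-\gamma_0}(nb^5)^{-1/2}\lesssim n^{-\gamma_0},
\]
and (a) follows.

On $\G_H$ the range of integration contains $[-1,1-H/N]$. Hence $\mu_0=1+O(1/N)$, $\mu_1=O(1/N)$ and $w_j=k_j(t)/N+O(N^{-2})$. Since $\int x^2K^*(x)\,dx=0$, the sum in \eqref{bias} is then $O(1/N)$. The error in (c) is therefore $O(M/\sqrt N+\sqrt{nb^7}+n^{-\gamma_0})$, which suffices because $\gamma_1>1/7$.
\end{proof}

\subsection{The bootstrap covariance}

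\begin{Lemma}\label{boot}
For any two lags $h,h'\le d_n$, which may depend on $n$,
\[
\max_{t,t'}|\hat\Sigma_{uv}-\Sigma_{uv}|=O_\p\big(l^{-1}+l^{1/2}n^{-2/7}\big),
\qquad u=(h,t),\ v=(h',t')\in\G .
\]
\end{Lemma}
\begin{proof}
Let $n'=n-(l\vee h\vee h')+1$, so that $\hat\Sigma_{uv}=N^{-1}\sum_{j=1}^{n'}k_j(t)k_j(t')\hat B_{jh}\hat B_{jh'}$. Define $B_{jh}$ and $\tilde\Sigma_{uv}$ by replacing $\hat\epsilon$ with $\xi$.

\emph{Mean.} We have
\[
\E\tilde\Sigma_{uv}-\Sigma_{uv}=\frac1N\sum_{i,i'}\E[\xi_{ih}\xi_{i'h'}]
\bigg\{\frac1l\sum_{\substack{1\le j\le n'\\ i,i'\in[j,j+l)}}k_j(t)k_j(t')-k_i(t)k_{i'}(t')\bigg\}.
\]
The term in braces is bounded, and it vanishes unless $|i-nt|\le N+l$. If $l\le i\le n-(l\vee h)$ and $i'\le n-h'$, the inner sum has exactly $(l-|i-i'|)_+$ terms, so the term in braces is $O(|i-i'|/l+l/N)$. Every other nonzero summand has $i<l$ or $i>n-l$. By \eqref{cov} the whole expression is $O(1/l+l/N)$.

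\emph{Fluctuation.} We first show that $\E B_{jh}^4\lesssim1$. Call $i$ and $i'$ $r$-close if $\{i,i+h\}$ and $\{i',i'+h\}$ are at distance at most $r$. Each $i$ is $r$-close to $O(1+r)$ indices. For a quadruple in $[j,j+l)^4$, let $r\ge0$ be minimal such that every entry is $r$-close to another entry. Some entry is then separated from the other three by a distance of at least $r$, so Lemma \ref{dec} gives $|\E[\xi_{i_1h}\cdots\xi_{i_4h}]|\lesssim(1+r)^{-4}$. Moreover, there are two entries such that each of the other two is $r$-close to one of them. So $O(l^2(1+r)^2)$ quadruples have a given $r$, and $\E B_{jh}^4\lesssim\sum_r(1+r)^{-2}\lesssim1$.

Let $\eta_j=B_{jh}B_{jh'}-\E[B_{jh}B_{jh'}]$ for $j\le n'$ and $\eta_j=0$ otherwise. Then $\|\eta_j\|_2\lesssim1$, and trivially $\|\eta_j\|_4\lesssim l$. The variable $\eta_j$ depends only on observations with indices in $P_j=[j,j+l)+\{0,h,h'\}$. For fixed $j$, the distance from $P_j$ to $P_{j'}$ is at most $l$ for $O(l)$ values of $j'$, and it equals a given $r>l$ for $O(1)$ values. By Lemma \ref{dec},
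\[
\sum_{j'}|\E[\eta_j\eta_{j'}]|\lesssim l+l^2\sum_{r>l}r^{-4}\lesssim l .
\]
Since $k_j(t)k_j(t')/N$ is a window, Lemma \ref{abel} gives $\max_{t,t'}|\tilde\Sigma_{uv}-\E\tilde\Sigma_{uv}|=O_\p(l^{1/2}n^{-3/10})$.

\emph{Residuals.} By Lemma \ref{est}(a),
\[
\max_j|\hat B_{jh}-B_{jh}|\lesssim l^{1/2}(R_h+d_n/n)=O_\p(l^{1/2}n^{-2/7})=o_\p(1),
\]
and likewise for $h'$. The first two parts show that $\tilde\Sigma_{uu}$ and $\tilde\Sigma_{vv}$ are $O_\p(1)$ uniformly in $t,t'$. The Cauchy--Schwarz inequality now gives $\max_{t,t'}|\hat\Sigma_{uv}-\tilde\Sigma_{uv}|=O_\p(l^{1/2}n^{-2/7})$. As $l\lesssim n^{1/2}$, this rate also dominates $l/N$.
\end{proof}

We also need to express (V) through $\Sigma$. The quantity $(mq/n)V(u)$ is the part of the double sum $\Sigma_{uu}=N^{-1}\sum_{i,i'}k_i(t)k_{i'}(t)\E[\xi_{ih}\xi_{i'h}]$ in which $i$ and $i'$ lie in the same interval $I_j$. Fewer than $q$ indices lie in no interval. Only $O(N/q)$ intervals meet the support of the kernel weights, and for each of them the covariances with $i$ inside and $i'$ outside have absolute sum $O(1)$ by \eqref{cov}. Hence, uniformly in $u\in\G$,
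\begin{equation}\label{V}
\Sigma_{uu}=\frac{mq}nV(u)+O\Big(\frac qN+\frac1q\Big)=V(u)+o(1).
\end{equation}

\subsection{Proof of Theorem \ref{main}}\label{sec:main}

Write $\hat q=\hat q^*_{1-\alpha}$ and let $\hat u$ maximize $|\hat\gamma|$ over $\G$.

\medskip\noindent\textbf{Step 1: The case $d_\infty\ne\Delta$.}
By continuity $d_{\infty,n}\to d_\infty$, so Lemma \ref{est}(a) gives $\hat T_{n,\Delta}/\sqrt N\to d_\infty-\Delta$ in probability. By Lemma \ref{est}(b), the set $\hat\cE_{\rho_n}$ contains $\hat u$ with high probability, and $\hat\Sigma_{uu}\lesssim lM^2$ on $\G$. A union bound over at most $n^2$ Gaussian variables gives, with high probability,
\[
|\hat q|\lesssim M\sqrt{l\log n}=O_\p(n^{3/8}\sqrt{\log n})=o_\p(\sqrt N).
\]
This proves (ii), and it proves (i) when $d_\infty<\Delta$. From now on $d_\infty=\Delta$.

\medskip\noindent\textbf{Step 2: An upper bound for the statistic.}
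By \eqref{cov} we can fix $H$ such that $|\gamma(h,\cdot)|\le\Delta/2$ for all $h>H$. Fix $\kappa\in(0,1/55]$ so small that $M/\sqrt N$ and the errors in Lemmas \ref{est}(c) and \ref{boot} are $o_\p(n^{-\kappa})$.

Theorem \ref{gauss} applies to every subvector of $(\pm S_u)_{u\in\G_H}$. Indeed, the $j$th summand is a function of $X_j,\dots,X_{j+H}$ whose entries are $O(N^{-1/2}\sum_{h\le H}|\xi_{jh}|)$. Taking $\Gamma$ equal to the covariance of this vector and $x=\log n$, and using a union bound for the Gaussian vector, we get $\max_{\G_H}|S_u|\le\log n$ with high probability. Put
\[
\tau=\frac{2\log n}{\sqrt N}=o(\rho_n),\qquad s_u=\sign\gamma(u),\qquad W=\max_{u\in\cE_\tau}s_uS_u .
\]
The set $\cE_\tau$ is deterministic and contained in $\G_H$. It is nonempty by (K2).

Since $|\hat\gamma(\hat u)|\to\Delta$ in probability, Lemma \ref{est} shows that the following hold with high probability: $\hat u\in\G_H$; $\hat\gamma(u)$ has sign $s_u$ on $\cE_\tau\cup\{\hat u\}$; $|\hat\gamma-\gamma|\le\tau$ on $\G_H$; and
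\begin{equation}\label{up}
\sqrt N\big(\hat d_{\infty,n}-|\gamma(\hat u)|\big)\le s_{\hat u}S_{\hat u}+n^{-\kappa}\le\sqrt N\tau .
\end{equation}
If $\hat T_{n,\Delta}\ge0$, then $\hat d_{\infty,n}\ge d_{\infty,n}$ and \eqref{up} forces $\hat u\in\cE_\tau$. As $|\gamma(\hat u)|\le\Delta$, we conclude that with high probability
\begin{equation}\label{T}
\hat T_{n,\Delta}\ge0\quad\text{implies}\quad\hat T_{n,\Delta}\le W+n^{-\kappa}.
\end{equation}

\medskip\noindent\textbf{Step 3: Lower bounds for the bootstrap.}
Uniformly on $\cE_{\theta\rho_n}$ we have $|\hat\gamma-\gamma|=o_\p(\rho_n)$. For lags up to $H$ the error is at most $\tau$. A larger lag can occur only if $\rho_n\ge\Delta/3$, and then Lemma \ref{est}(a) suffices. Also $\hat d_{\infty,n}\le d_{\infty,n}+\tau$ by \eqref{up}. Since $\theta<1$, it follows that with high probability
\[
\cE_\tau\subset\cE_{\theta\rho_n}\subset\hat\cE_{\rho_n}.
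\]
By (V) and \eqref{V} there is a deterministic $u_0\in\cE_{\theta\rho_n}$ with $\Sigma_{u_0u_0}\gtrsim1$. When $u_0\in\hat\cE_{\rho_n}$, this one coordinate gives $\hat q\ge\hat\Sigma_{u_0u_0}^{1/2}\Phi^{-1}(1-\alpha)$. By Lemma \ref{boot} and $\alpha<1/2$ there is thus a constant $x_*>0$ such that, with high probability,
\begin{equation}\label{q}
\hat q\ge x_*,\qquad T_n^*\ge\max_{u\in\cE_\tau}s_uZ_u^*,\qquad
\max_{u,v\in\cE_\tau}|\hat\Sigma_{uv}-\Sigma_{uv}|\le n^{-\kappa}.
\end{equation}
The last bound involves only $H^2$ pairs of lags.

\medskip\noindent\textbf{Step 4: Conclusion.}
Let $G(x)=\p(W\ge x)$, a deterministic function. Fix a sample for which \eqref{T} and \eqref{q} hold. Then $\hat q$ is a number and $(s_uZ_u^*)_{u\in\cE_\tau}$ is a centered Gaussian vector. Theorem \ref{gauss} gives
\[
G(\hat q-n^{-\kappa})\le\p^*(T_n^*>\hat q)+\delta_n\le\alpha+\delta_n,
\]
where $\delta_n\to0$ does not depend on the sample. If the test rejects for this sample, then $W\ge\hat q-n^{-\kappa}$ by \eqref{T}, and so $G(W)\le\alpha+\delta_n$. As for any p-value, $\p(G(W)\le a)\le a$ for all $a\ge0$. The rejection probability is therefore at most $\alpha+\delta_n+o(1)$. \qed

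\subsection{Proof of Proposition \ref{counter}}

Put $u_1=(1,t_1)$, $y=n^{-1/90}$ and
\[
\mathcal L=\{(1,t)\in\G:t\le1/2\},\qquad\mathcal D=\{(1,t)\in\G:|t-t_1|\le n^{-0.18}\}.
\]
The partial sums of $U_jU_{j+1}-1$ are bounded, so summation by parts gives $|S_u|\lesssim N^{-1/2}$ on $\mathcal L$ and $\hat\gamma(1,1/4)=1+d_n/n+O(1/N)$. Thus $\hat T_{n,1}\gtrsim n^{-1/100}$. In particular $\hat d_{\infty,n}\ge1$ and $\hat T_{n,1}>2y$.

The sequence $(e_j+e_{j+1})(e_{j+1}+e_{j+2})$ has long-run variance $5$, so $\Sigma_{u_1u_1}\to5\int(K^*)^2>0$. By \eqref{V} this proves the claims about (V), and by \eqref{smooth} with $p=1$ the variable $S_{u_1}$ is asymptotically centered normal. On $\mathcal D$ we have $\Var(S_u-S_{u_1})\lesssim(n^{-0.18}/b)^2=n^{-2/75}$. Theorem \ref{gauss} then yields $\max_{\mathcal D}|S_u-S_{u_1}|=o_\p(1)$. The error in Lemma \ref{boot} is $O_\p(n^{-5/42})$, so by a union bound, with high probability,
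\begin{equation}\label{small}
\p^*\Big(\max_{\mathcal L}|Z_u^*|\vee\max_{\mathcal D}|Z_u^*-Z_{u_1}^*|>y\Big)\le1/n .
\end{equation}
Step 2 above, with $H=1$, uses neither (V) nor $\alpha<1/2$. Together with Lemma \ref{est}(a) it shows that, with high probability, all $u\in\hat\cE_{\rho_n}$ have lag one, $\hat\gamma(u)>0$ and $|\hat\gamma(u)-\gamma(u)|\le\tau$.

In case (a), points of $\hat\cE_{\rho_n}\setminus\mathcal L$ then satisfy $(t-3/4)^2\lesssim\rho_n$ and so lie in $\mathcal D$. Hence $\p^*(T_n^*\le2y)\ge\p^*(Z_{u_1}^*\le y)-1/n>1/2$ with high probability. For $\alpha\ge1/2$ this gives $\hat q^*_{1-\alpha}\le2y<\hat T_{n,1}$.

In case (b), a point $u\in\hat\cE_{\rho_n}\setminus\mathcal L$ satisfies $\gamma(u)+\tau\ge\hat\gamma(u)\ge t_1\ge\gamma(u)$. This forces $u\in\mathcal D$ and, by Lemma \ref{est}(c), $S_{u_1}\ge-o_\p(1)$. So with probability at least $1/2-o(1)$ there is no such point, and then \eqref{small} gives $\hat q^*_{1-\alpha}\le y<\hat T_{n,1}$. \qed

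\section{Gaussian Approximation for High Dimensional $\beta$-mixing Data}\label{sec:gauss}

Of the preceding results, this section uses only Lemma \ref{dec}.

\begin{theorem}\label{gauss}
Fix $H\ge1$, $x_*>0$ and $0<\kappa\le1/55$. Let $\zeta_1,\dots,\zeta_n$ be centered random vectors in $\R^p$, $p\le n^2$, where $\zeta_j$ is a function of $(X_i)_{j\le i\le j+H}$ and $\||\zeta_j|_\infty\|_8\lesssim n^{-2/5}$. Let $S=\sum_j\zeta_j$ have covariance matrix $\Sigma$. Then, uniformly over $x\ge x_*$ and over $Z\sim\mathcal N(0,\Gamma)$ with $|\Gamma-\Sigma|_\infty\le n^{-\kappa}$,
\[
\p\big(\max_uS_u\ge x-n^{-\kappa}\big)\le\p\big(\max_uZ_u>x\big)+O(n^{-\kappa/4}\log^2n).
\]
\end{theorem}
\begin{proof}
Call $F\in C^3(\R^p)$ \emph{$L$-smooth} if, for $k=1,2,3$ and at every point, the absolute values of its $p^k$ partial derivatives of order $k$ sum to at most $L$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

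\medskip\noindent\textbf{Step 1: Approximate integration by parts.} We claim that for $L$-smooth $F$,
\begin{equation}\label{stein}
\E\langle\nabla F(S),S\rangle=\E\langle\nabla^2F(S),\Sigma\rangle+O(Ln^{-1/55}).
\end{equation}
Put $a=n^{-2/5}$, $r=\lceil n^{1/11}\rceil$, $\Lambda_j=\sum_{|i-j|\le r}\zeta_i$ and $\Lambda_j'=\sum_{|i-j|\le2r}\zeta_i$. By Taylor's formula,
\begin{align*}
\langle\nabla F(S),\zeta_j\rangle
&=\langle\nabla F(S-\Lambda_j),\zeta_j\rangle+\langle\nabla^2F(S-\Lambda_j'),\zeta_j\Lambda_j^\top\rangle\\
&\quad+O\big(L|\zeta_j|_\infty|\Lambda_j|_\infty(|\Lambda_j|_\infty+|\Lambda_j'|_\infty)\big).
\end{align*}
The remainder has expectation $O(La^3r^2)$. In each inner product on the right, the second factor depends on an interval of observations, and the first on observations at distance at least $r-H$ from that interval. By Lemma \ref{dec} with $s=8$, the first inner product has expectation $O(Lar^{-7})$. By the same lemma with $s=4$, the second has expectation
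\[
\E\big\langle\nabla^2F(S-\Lambda_j'),\E[\zeta_j\Lambda_j^\top]\big\rangle+O(La^2r^{-5}).
\]
Replacing $S-\Lambda_j'$ by $S$ costs $O(La^3r^2)$. Replacing $\E[\zeta_j\Lambda_j^\top]$ by $\E[\zeta_jS^\top]$ costs $O(La^2r^{-5})$, because Lemma \ref{dec} gives $|\E[\zeta_j\zeta_i^\top]|_\infty\lesssim a^2|i-j|^{-6}$ for $|i-j|>r$. Summing over $j$ proves \eqref{stein}, since
\[
n(ar^{-7}+a^2r^{-5}+a^3r^2)\lesssim n^{-2/55}+n^{-14/55}+n^{-1/55}.
\]

\medskip\noindent\textbf{Step 2: Interpolation and smoothing.}
Let $f$ be $L$-smooth, take $Z$ independent of $S$, and put $W_\omega=S\sin\omega+Z\cos\omega$ for $0<\omega<\pi/2$. Given $Z$, the function $y\mapsto f(y\sin\omega+Z\cos\omega)/\sin\omega$ is $L$-smooth. By \eqref{stein} and by Gaussian integration by parts, respectively,
\begin{align*}
\E\langle\nabla f(W_\omega),S\rangle&=\sin\omega\;\E\langle\nabla^2f(W_\omega),\Sigma\rangle+O(Ln^{-1/55}),\\
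\E\langle\nabla f(W_\omega),Z\rangle&=\cos\omega\;\E\langle\nabla^2f(W_\omega),\Gamma\rangle .
\end{align*}
Hence $\frac d{d\omega}\E f(W_\omega)=\sin\omega\cos\omega\,\E\langle\nabla^2f(W_\omega),\Sigma-\Gamma\rangle+O(Ln^{-1/55})$. Integrating over $\omega$ gives
\begin{equation}\label{smooth}
|\E f(S)-\E f(Z)|\lesssim Ln^{-\kappa}.
\end{equation}

Let $\varepsilon=n^{-\kappa/4}$, $\lambda=2\varepsilon^{-1}\log n$ and $m_\lambda(y)=\lambda^{-1}\log\sum_ue^{\lambda y_u}$, so that $0\le m_\lambda(y)-\max_uy_u\le\varepsilon$. The derivatives $\pi_u=\partial_um_\lambda$ form a probability vector, and $\partial_v\pi_u=\lambda\pi_u(\mathbf 1\{u=v\}-\pi_v)$. So the derivatives of $m_\lambda$ of order $k\le3$ have absolute sum $O(\lambda^{k-1})$.

Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Then $f=\psi((m_\lambda-x)/\varepsilon)$ is $L$-smooth with $L\lesssim\varepsilon^{-3}\log^2n$, and \eqref{smooth} yields
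\[
\p\big(\max_uS_u\ge x-\varepsilon\big)\le\p\big(\max_uZ_u>x-3\varepsilon\big)+O(\varepsilon\log^2n).
\]

\medskip\noindent\textbf{Step 3: Anti-concentration.}
Let $x'=x-3\varepsilon\ge x_*/2$. As $\varepsilon\ge n^{-\kappa}$, it remains to show that
\[
\p(x'<\max_uZ_u\le x'+3\varepsilon)\lesssim\varepsilon\log^2n .
\]
Coordinates with standard deviation $\sigma_u<x'/\log n$ exceed $x'$ with total probability at most $n^2e^{-(\log n)^2/2}$, so we may discard them. For the others put $Y_u=Z_u/\sigma_u$ and $c_u=x'/\sigma_u\in(0,\log n]$. The event in question implies
\[
0<\max_u(Y_u-c_u)\le\eta:=6\varepsilon\log n/x_* .
\]
Let $A_u$ be the event that $u$ is the first index at which this maximum is attained. Condition on the variables $Y_v-\E[Y_uY_v]Y_u$, which are independent of $Y_u$. Correlations are at most one, so $A_u$ becomes $\{Y_u\in D\}$ for an upper half-line $D$, possibly empty or all of $\R$. If $D\cap(c_u,c_u+\eta]$ is nonempty with infimum $z$, its standard normal measure is at most
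\[
\eta\varphi(z)\le\eta(1+z)(1-\Phi(z))\le\eta(1+\eta+\log n)\,\p(Y_u\in D).
\]
The first inequality is the usual bound on Mills' ratio for $z\ge0$. Integrating out the conditioning and summing over the disjoint events $A_u$ gives the bound $\eta(1+\eta+\log n)\lesssim\varepsilon\log^2n$.
\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bastian, P. (2024). Detecting relevant deviations from the white noise assumption for non-stationary time series. arXiv:2411.06909.
\item Bastian, P. and Dette, H. (2024). Gradual changes in functional time series. arXiv:2407.07996.
\item Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.}, 65:1509--1526.
\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.}, 2:107--144.
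\item B\"ucher, A., Dette, H. and Heinrichs, F. (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. \emph{Ann. Statist.}, 49:3583--3617.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162:47--70.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\item Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. \emph{Ann. Statist.}, 48:1168--1192.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer.
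\item R\"ollin, A. (2013). Stein's method in high dimensions with applications. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:529--549.
\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, 2:583--602.
\item Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
\item Xiao, H. and Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica}, 24:577--599.
\item Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete}, 35:237--252.
\item Zhang, X. and Cheng, G. (2014). Bootstrapping high dimensional time series. arXiv:1406.1037.
\end{list}
\end{small}

\end{document}
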